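# Optimal Sparse Eigenvalue Conditions and Error Bounds for Non-convex Regularized Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the global solutions of concave regularized regression when the design is known only through its column norms and one minimum sparse eigenvalue. For every concave regularizer, we give upper and lower bounds on the worst-case estimation error. They agree up to constant factors in the error and in the order of the sparse eigenvalue, and they need no zero gap. The weakest estimation condition is governed by the growth of the regularizer at infinity. For SCAD, MCP, the log-sum penalty and the Geman penalty, with any fixed shape parameter, $\eta$-null consistency gives a bounded error for all $s$-sparse parameters once every $\lfloor 2s/(1-\eta^2)\rfloor$ columns are linearly independent. This number cannot be lowered by one. For regularizers that grow like $u^q$ with $0<q<1$, we find the exact sparse eigenvalue threshold as $s\to\infty$.

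## 1. Introduction

A linear model with more parameters than samples can be estimated if the true parameter is sparse. Least squares with a concave regularizer is a standard method for this task. Common regularizers include the $\ell_q$-norm, the smoothly clipped absolute deviation (SCAD), the minimax concave penalty (MCP), the log-sum penalty (LSP) and the Geman penalty (GP). They are expected to tolerate more correlation in the design than the $\ell_1$-norm does. This raises two problems.

1. Estimation condition: what is the weakest condition on the design under which a given regularizer works?
2. Estimation error: how does the error grow as the design degenerates?

Pan and Zhang [14, Theorem 3] studied both through the minimum and maximum sparse eigenvalues (SE) $\kappa_-$ and $\kappa_+$. They assumed $\eta$-null consistency, an invertible regularizer with a monotonicity property, and
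$$\kappa_+(2t)/\kappa_-(2t)<1+4(\sqrt2-1)H_r\quad\text{for some } t\ge\alpha s,\qquad \alpha=\frac{1+\eta}{1-\eta}.\tag{1}$$
Their error bound has order $\sqrt t\,\lambda^*/\kappa_-(2t)$, where $\lambda^*$ is the threshold level of the regularizer. The quantity $H_r$ depends on the zero gaps, that is, the smallest non-zero magnitudes, of the estimate and of the true parameter. Condition (1) reduces to $\kappa_-(2\alpha s+2)>0$ when the shape of the regularizer is tuned to the design.

The related work falls into three groups. The first uses two-sided SE conditions. Foucart and Lai [6] treated $\ell_q$-minimization. Sharp restricted isometry bounds are known for $\ell_1$-minimization [1], for $\ell_q$-minimization at order $2s$ [22] and for the LASSO [23]; see [11] for a recent non-convex family. The second group uses restricted eigenvalue (RE) conditions and their relatives [5, 8, 12, 21].

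The third group, which is closest to this paper, uses only a minimum SE. Such results are known for $\ell_0$ methods [15, 21]. They extend to MCP when it is so concave that it has the same global minimum as $\ell_0$-regularization [2, 18]. They are also known for regularizers whose parameters are chosen according to the design or the data [19, 20]. For general regularizers, the prediction error of a global solution can be bounded without any SE condition [17], but this does not bound the parameter error.

We keep the regularizer fixed and make the following contributions.

- We replace (1) by $\kappa_+(2)/\kappa_-(s+t)<1+H^2$, where $H$ is the analogue of $H_r$ and $\kappa_+(2)$ is controlled by the column norms. Invertibility, the monotonicity property and zero gaps are not needed (Theorem 1).
- We characterize the worst-case error of every concave regularizer (Theorem 2). For SCAD, MCP and GP, it scales as $\kappa_-^{-1/2}$, whereas the bound in [14] scales as $\kappa_-^{-1}$.
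- We find the exact SE order needed by slowly varying regularizers, for every $s$ and $\eta$. We also show that no other regularizer works under this condition (Theorem 3).
- We find the exact asymptotic SE threshold for regularizers with growth index $q\in(0,1)$ (Theorem 4).

The upper bounds round the error vector at random to a sparse vector. This idea comes from Maurey's empirical method, as used in [10, 13, 16], and from the sparse representation of Cai and Zhang [1]. Our rounding is the pivotal method of Deville and Tillé [4], with pairs chosen according to the design. The lower bounds start from the projection designs of Davies and Gribonval [3].

**Denotation.** For an index set $\mathcal S$, its complement is $\bar{\mathcal S}$ and the corresponding subvector of $\theta$ is $\theta_{\mathcal S}$. The all-ones vector in $\mathbb R^k$ is $\mathbf 1_k$. For a positive semidefinite matrix $G$, we write $\|d\|_G^2=d^TGd$.

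## 2. Preliminaries

Let $y=X\theta^*+e$, where $X\in\mathbb R^{n\times p}$ and the support $\mathcal S$ of $\theta^*$ has at most $s$ elements. Put $G=X^TX/n$, and let $\xi$ be an upper bound on the diagonal of $G$. A *global solution* $\hat\theta$ is a minimizer of
$$\mathcal F(\theta)=\frac1{2n}\|y-X\theta\|_2^2+\mathcal R(\theta),\qquad \mathcal R(\theta)=\sum_{i=1}^p r(|\theta_i|).\tag{2}$$

A *basis function* $r$ is any continuous, concave, non-decreasing function on $[0,\infty)$ with $r(0)=0$ and $r\not\equiv0$. It is subadditive and satisfies
$$r(cu)\ge c\,r(u)\quad(0\le c\le1),\qquad r(cu)\le c\,r(u)\quad(c\ge1).\tag{3}$$
We set $r^{-1}(x)=\sup\{u:r(u)\le x\}$, which may be infinite, and $\lambda^*=\inf_{u>0}\{\xi u/2+r(u)/u\}$.

Global solutions exist. Within an orthant, $\mathcal R$ is concave and non-negative, so its minimum on a set $\{X\theta=b\}$ is attained at a vertex. The support of a vertex indexes linearly independent columns, and $\mathcal F$ is coercive on each such support.

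**Definition 1 (Sparse Eigenvalue).** The numbers $\kappa_-(m)$ and $\kappa_+(m)$ are the minimum and maximum of $\|d\|_G^2$ over unit vectors with at most $m$ non-zero components.

Bounding the largest eigenvalue by the trace gives $\kappa_+(2)\le2\xi$.

**Definition 2 (Null Consistency [21]).** For $\eta\in(0,1)$, the regression is $\eta$-null consistent if zero minimizes $\|Xd-e/\eta\|_2^2/(2n)+\mathcal R(d)$. Equivalently,
$$e^TXd/n\le\eta\left(\tfrac12\|d\|_G^2+\mathcal R(d)\right)\quad\text{for all }d.\tag{4}$$

**Definition 3 (Worst-Case Error).** Fix $r,\xi,\eta$ and let $0<\kappa\le\xi$. Then $\mathcal E(s,m,\kappa)$ is the supremum of $\|\hat\theta-\theta^*\|_2$ over all global solutions of all $\eta$-null consistent instances $(X,\theta^*,e)$, of any size, with $\|\theta^*\|_0\le s$, $\max_iG_{ii}\le\xi$ and $\kappa_-(m)\ge\kappa$.

**Definition 4 (Index).** The function $r$ has index $q$ if $r(cu)/r(u)\to c^q$ as $u\to\infty$, for every $c>0$. It is *slowly varying* if it has index $0$.

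This is Karamata's regular variation. Since $r$ is monotone, the convergence is uniform for $c$ in compact subsets of $(0,\infty)$. If $q<1$, then $r(u)/u\to0$, because a positive limit would force $q=1$. We put
$$\alpha_q=\frac{1+\eta^{2-q}}{1-\eta^{2-q}},\qquad\text{so that }\alpha_q<\alpha\text{ for }q<1.\tag{5}$$

For $b>0$, let $\omega(b)$ be the unique positive root of $r(u)=bu^2$. By (3), $r(u)/u^2$ decreases strictly from $\infty$ to $0$, and
$$bu^2\le r(u)\iff u\le\omega(b),\qquad \omega(b/K)\le K\omega(b)\quad(K\ge1).\tag{6}$$

**Table 1.** Examples of the form $r(u)=\lambda^2r_0(u/\lambda)$. The last column is for $0<\kappa\le\xi$, with $\gamma$ and $\xi$ fixed.

| Name | Basis function | Index | Order of $\omega(\kappa)$ |
|---|---|---|---|
| $\ell_q$-norm | $\lambda^{2-q}u^q$ | $q$ | $\lambda\kappa^{-1/(2-q)}$ |
| LSP | $\lambda^2\log(1+u/(\lambda\gamma))$ | $0$ | $\lambda\sqrt{\log(2\xi/\kappa)/\kappa}$ |
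| SCAD | $\lambda\int_0^u\min\{1,(1-(x/\lambda-1)/\gamma)_+\}\,dx$ | $0$ | $\lambda/\sqrt\kappa$ |
| MCP | $\lambda\int_0^u(1-x/(\lambda\gamma))_+\,dx$ | $0$ | $\lambda/\sqrt\kappa$ |
| GP | $\lambda^2u/(\lambda\gamma+u)$ | $0$ | $\lambda/\sqrt\kappa$ |

## 3. Sparse Estimation of Global Solutions

We begin with an explicit bound. For an integer $t\ge1$, define
$$H(u)=\sqrt{\frac st}\;\frac{u}{r^{-1}(\alpha s\,r(u)/t)}.\tag{7}$$

**Theorem 1 (Parameter Estimation).** *Let $r$ be any basis function, let $u_0\ge0$, and put $H=\inf_{u>u_0}H(u)$. Assume that the regression is $\eta$-null consistent and that*
$$\kappa_+(2)/\kappa_-(s+t)<1+H^2.\tag{8}$$
*Then every global solution satisfies*
$$\|\hat\theta-\theta^*\|_2\le\sqrt s\,\max\left\{u_0,\ \omega\!\left(\frac{\kappa_0}{2\alpha}\right)\right\},\qquad \kappa_0=\kappa_-(s+t)-\frac{\kappa_+(2)-\kappa_-(s+t)}{H^2}.\tag{9}$$

The two terms reflect two sources of error. The regularizer can shrink components of size $\omega(\kappa)$ to zero. It can also prefer many small components to $s$ large ones. We combine both effects in
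$$\Omega(\tau,\kappa)=\sup\left\{u>0:\ u\le\omega(\kappa)\ \text{ or }\ \tau\,r\!\left(u\sqrt{\frac{\kappa}{\xi\tau}}\right)\le r(u)\right\}\in(0,\infty].\tag{10}$$
This one-dimensional quantity describes the worst-case error.

**Theorem 2 (Worst-Case Error).** *For every basis function, all integers $s,t\ge1$ and all $0<\kappa\le\xi$, with $\tau=t/s$,*
$$\sqrt s\,\omega(\kappa)\ \le\ \mathcal E(s,s+t,\kappa)\ \le\ 4\alpha\sqrt s\;\Omega\!\left(\frac{\tau}{4\alpha^2},\kappa\right).$$
*If also $t\ge s$ and $\kappa\le\xi/4$, then*
$$\mathcal E(s,s+t,\kappa)\ \ge\ \tfrac12\sqrt s\;\Omega(32\tau,\kappa).$$

Theorem 2 locates the estimation condition up to a constant factor in $t$. The next two theorems remove this factor.

**Theorem 3 (Exact Condition for Slowly Varying Regularizers).** *Let $m^*=\lfloor 2s/(1-\eta^2)\rfloor$.*

1. *If $r$ is slowly varying, then $\mathcal E(s,m,\kappa)<\infty$ for every $m\ge m^*$ and every $\kappa\in(0,\xi]$.*
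2. *If $r$ is slowly varying, then $\mathcal E(s,m^*-1,\xi/(5m^*))=\infty$. This remains true among designs with $\kappa_+(p)\le\xi$.*
3. *If $r$ is not slowly varying, then $\mathcal E(s,2s,\xi/(5s+1))=\infty$ for all large $s$, even among instances with $e=0$.*

When $\eta^2<1/(2s+1)$, we have $m^*=2s$. Part 1 then needs only $\kappa_-(2s)>0$, which is necessary for $s$-sparse parameters to be identifiable. By part 3, the conclusion of part 1 holds for all $s$ and $\eta$ if and only if $r$ is slowly varying.

**Theorem 4 (Exact Threshold for a Positive Index).** *Let $r$ have index $q\in(0,1)$. Fix $\tau\ge\alpha_q$ and $\kappa\in(0,\xi]$, and put*
$$\Gamma_q(\tau)=\min_{0<a<1}\frac{1+\tau^{-1}(\tau/\alpha_q)^{2/q}\,a^{2-2/q}}{1-a}.\tag{11}$$

1. *If $\xi/\kappa<\Gamma_q(\tau)$, there is a constant $C$ such that $\mathcal E(s,s+\lceil\tau s\rceil,\kappa)\le C\sqrt s$ for all large $s$.*
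2. *If $\xi/\kappa>\Gamma_q(\tau)$, then $\mathcal E(s,s+\lceil\tau s\rceil,\kappa)=\infty$ for all large $s$.*

If $r(u)=\lambda^2r_0(u/\lambda)$, rescaling $\theta^*$ and $e$ shows that the worst-case error of $r$ is $\lambda$ times that of $r_0$. Hence all the finite bounds on $\mathcal E$ are proportional to $\lambda$. In the two corollaries, $r$ has this form, and the constants depend only on $r_0,\xi,\eta$ and, where it appears, $\tau$.

**Corollary 1 (Optimal Rates).**

1. *If $r$ is bounded (SCAD, MCP, GP) and $\tau>\alpha_0$, then $\mathcal E(s,s+\lceil\tau s\rceil,\kappa)\asymp\lambda\sqrt{s/\kappa}$ for all $s\ge1$ and $\kappa\in(0,\xi]$.*
2. *For the $\ell_q$-norm and $t>4\alpha^2s(\xi/\kappa)^{q/(2-q)}$, we have $\mathcal E(s,s+t,\kappa)\asymp\lambda\sqrt s\,\kappa^{-1/(2-q)}$.*
3. *For LSP and $t\ge Cs\log(2\xi/\kappa)$, we have $\mathcal E(s,s+t,\kappa)\asymp\lambda\sqrt{s\log(2\xi/\kappa)/\kappa}$.*
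4. *For LSP with fixed $\lambda$, $s$ and $m\ge m^*$,*
$$\lim_{\kappa\to0}\frac{\log\mathcal E(s,m,\kappa)}{\log(1/\kappa)}=\frac12\cdot\frac{m+1-s}{m+1-2s/(1-\eta^2)}.$$

**Corollary 2 (Gaussian Noise).** *Let $r$ be bounded, $e\sim\mathcal N(0,\sigma^2I_n)$ and $\delta\in(0,1)$. Choose $\lambda$ so that $\lambda^*=2\sigma\sqrt{\xi/n}\,\big(1+\sqrt{2\log(2p/\delta)}\big)$. For every fixed design, with probability at least $1-\delta$, all global solutions satisfy*
$$\|\hat\theta-\theta^*\|_2^2\le C\,\frac{\sigma^2s\log(2p/\delta)}{n\,\kappa_-(3s)}.$$

Thus SCAD, MCP and GP with any fixed $\gamma$ have the type of guarantee known for $\ell_0$ methods [15, 21]. Neither $\lambda$ nor $\gamma$ depends on $s$ or on $\kappa_-(3s)$.

## 4. Discussion on Theorems 1–4

### 4.1 Comparison with condition (1)

Assume the hypotheses of [14, Theorem 3], and let $\rho_0$ be the smaller of the two zero gaps. The monotonicity hypothesis there makes $H(u)$ non-decreasing. Moreover, $H_r=H(u_0)$ for the $u_0$ with $s\,r(u_0)=r(\rho_0)$, read as a limit if $\rho_0=0$. If $H_r\ge4(\sqrt2-1)$, then (1) implies (8), since
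$$\frac{\kappa_+(2)}{\kappa_-(s+t)}\le\frac{\kappa_+(2t)}{\kappa_-(2t)}<1+4(\sqrt2-1)H_r\le1+H_r^2.$$

In this setting, the term $u_0$ can be dropped from (9). Put $U=\|\hat\theta-\theta^*\|_2/\sqrt s$. If the two supports differ, then $s\,r(U)\ge r(\sqrt s\,U)\ge r(\rho_0)$. Hence $H(U)\ge H_r$, which is all that the proof of Theorem 1 uses. If the supports agree, the rounding term in that proof is zero.

We also have $\omega(b)\le\lambda^*/b$ for $b\le\xi/2$. Indeed, for $u=\lambda^*/b\ge2\lambda^*/\xi$, the infimum defining $\lambda^*$ can be restricted to $(0,u]$, so $r(u)\le\lambda^*u=bu^2$. Our bound is therefore at most $2\alpha\sqrt s\,\lambda^*/\kappa_0$, which has the form of the bound in [14]. Table 1 shows the gain when the minimum SE is small.

### 4.2 Two examples

Take $\eta=1/4$. For the $\ell_{1/2}$-norm at order $8s$, condition (1) requires $\kappa_+(8s)/\kappa_-(8s)$ to be below about $5.8$. Theorem 4 requires only that the smaller ratio $\max_iG_{ii}/\kappa_-(8s)$ stay below $\Gamma_{1/2}(7)\approx850$, and this value cannot be increased.

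For LSP, [14, Corollary 1] needs $\kappa_-(10s/3+2)>0$ and a value of $\gamma$ adapted to the design. Theorem 3 needs $\kappa_-(\lfloor32s/15\rfloor)>0$ and holds for every $\gamma$. It applies equally to SCAD, which is linear near the origin. The behavior of $r$ near zero affects only the constants.

### 4.3 Comparison with RE conditions

The design in the proof of Theorem 3(3) has the null vector $(-2\cdot\mathbf 1_s,\mathbf 1_{s+1})$. This vector lies in the $\ell_1$ cone, so the usual restricted eigenvalue is zero. Nevertheless $\kappa_-(2s)>0$. For small $\eta$, every slowly varying regularizer therefore has a bounded error on this design.

### 4.4 Scope of the results

Theorems 2 and 4 are optimal among guarantees stated through $\xi$ and one minimum SE. A bound on $\kappa_+(2t)$ is extra information. In particular, we do not claim that (1) implies (8) when $H_r<4(\sqrt2-1)$, a range in which (1) forces $\kappa_+(2t)/\kappa_-(2t)<3.75$. For slowly varying regularizers there is no such exception, because (1) always implies $\kappa_-(m^*)>0$.

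Theorem 4 leaves the case $\xi/\kappa=\Gamma_q(\tau)$ open. None of the results asserts that a global solution can be computed efficiently.

## 5. Sparse Estimation of Approximate Global Solutions

Our upper bounds use global optimality only through $\mathcal F(\hat\theta)\le\mathcal F(\theta^*)$. They also tolerate slack in this inequality.

**Theorem 5 (Parameter Estimation of Approximate Global Solutions).** *Let $\mathcal F(\tilde\theta)\le\mathcal F(\theta^*)+\mu$ with $\mu\ge0$, and put $\bar r(u)=r(u)+\mu/((1+\eta)s)$. Then Theorem 1 holds for $\tilde\theta$ after $r(u)$ is replaced by $\bar r(u)$ in (7) and in the definition of $\omega$. The function $r^{-1}$ is unchanged.*

Unlike [14, Theorem 6], this needs neither approximate stationarity nor a finite slope at zero. It therefore covers the $\ell_q$-norm.

## 6. Conclusion

Under column normalization and a minimum SE, the worst-case error of concave regularized regression is described by the scalar quantity (10). Slowly varying regularizers need exactly $\lfloor2s/(1-\eta^2)\rfloor$-wise linear independence of the columns. Regularizers of index $q\in(0,1)$ need, asymptotically, exactly the threshold (11). Neither a zero gap nor a shape parameter tuned to the design is required.

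## 7. Technical Proofs

### 7.1 Lemmas for the upper bounds

Assume $\eta$-null consistency and $0<\kappa\le\kappa_-(s+t)$. Write
$$\Delta=\hat\theta-\theta^*,\qquad U=\|\Delta\|_2/\sqrt s,\qquad U_{\mathcal S}=\|\Delta_{\mathcal S}\|_2/\sqrt s\le U.$$
The case $c=1$ of the first lemma is the cone inequality of [14, 21].

**Lemma 1.** *For $c>0$, let $r_c(x)=r(cx)/c$. Then*
$$\frac{1-\eta c}2\|\Delta\|_G^2+\sum_{i\notin\mathcal S}(r-\eta r_c)(|\Delta_i|)\le s\,(r+\eta r_c)(U_{\mathcal S}).\tag{12}$$
*In particular,*
$$\tfrac12\|\Delta\|_G^2+\mathcal R(\Delta_{\bar{\mathcal S}})\le\alpha s\,r(U).\tag{13}$$

**Proof.** Subadditivity and $\mathcal F(\hat\theta)\le\mathcal F(\theta^*)$ give
$$\tfrac12\|\Delta\|_G^2-e^TX\Delta/n+\mathcal R(\Delta_{\bar{\mathcal S}})\le\mathcal R(\Delta_{\mathcal S}).$$
By (4) with $d=c\Delta$, we have $e^TX\Delta/n\le\frac{\eta c}2\|\Delta\|_G^2+\eta\sum_ir_c(|\Delta_i|)$. Add the two inequalities. Then apply Jensen's inequality to the concave non-decreasing function $r+\eta r_c$, padding $\Delta_{\mathcal S}$ with zeros if $|\mathcal S|<s$. ∎

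Taking $c=1/\eta$ improves $\alpha$ to $\alpha_q$ at large scales. For the $\ell_0$-norm, the constant $\alpha_0$ appears in [21].

**Lemma 2.** *Let $r$ have index $q<1$, and let $\alpha'>\alpha_q$. There is $x_1>0$, depending only on $r,\eta,\alpha'$, such that*
$$\sum_{i\notin\mathcal S}\underline r(|\Delta_i|)\le\alpha's\,r(\max\{U_{\mathcal S},x_1\}),\qquad\text{where }\ \underline r(x)=\min\{r(x),\,x\,r(x_1)/x_1\}.\tag{14}$$
*The function $\underline r$ is a basis function and equals $r$ on $[x_1,\infty)$.*

**Proof.** Write $\alpha'=(1+\zeta)/(1-\zeta)$ with $\eta^{2-q}<\zeta<1$, and take $c=1/\eta$. Since $\eta r_c(x)/r(x)\to\eta^{2-q}$, there is $x_0>0$ with $\eta r_c\le\zeta r$ on $[x_0,\infty)$. Choose $x_1\ge x_0$ with $r(x_1)/x_1\le(1-\eta)r(x_0)/x_0$.

For $x\le x_0$, (3) gives
$$(r-\eta r_c)(x)\ge(1-\eta)r(x)\ge(1-\eta)x\,r(x_0)/x_0\ge\underline r(x).$$
Hence $r-\eta r_c\ge(1-\zeta)\underline r$ everywhere. The right side of (12) is at most $(1+\zeta)s\,r(\max\{U_{\mathcal S},x_1\})$, which proves (14). The last assertion follows from concavity. ∎

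Suppose that $\Delta_{\bar{\mathcal S}}$ has more than $t$ non-zero components. By continuity, there is $v>0$ such that the numbers $z_i=\min\{1,|\Delta_i|/v\}$, $i\notin\mathcal S$, sum to $t$. Put
$$V=v^2\sum_{i\notin\mathcal S}z_i(1-z_i)\le tv^2.$$
If $\Delta_{\bar{\mathcal S}}$ has at most $t$ non-zero components, put $v=V=0$. In both cases, (3) shows that every basis function $\varphi$ satisfies
$$t\varphi(v)\le\sum_{i\notin\mathcal S}\varphi(|\Delta_i|).\tag{15}$$

**Lemma 3.**
$$\kappa\left(\|\Delta\|_2^2+V\right)\le\|\Delta\|_G^2+\min\left\{\kappa_+(2)V,\ \xi\big(V+v\sqrt V\big)\right\}.$$

**Proof.** The case $v=0$ is immediate. Otherwise, change the signs of columns so that $\Delta\ge0$. We run a martingale $Z$ that starts at $\Delta$. Call $i\notin\mathcal S$ *active* if $0<Z_i<v$. Every step will preserve the identity $\sum_{i\notin\mathcal S}\min\{Z_i,v\}=tv$, so the number $j$ of active indices is never $1$.

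Let $j\ge2$. The entries of the active principal submatrix of $G$ have a non-negative sum. Hence some active pair $i\ne l$ has $G_{il}\ge-\xi/(j-1)$. Let $d$ have $d_i=1$, $d_l=-1$ and zeros elsewhere. Then
$$\tfrac12\|d\|_G^2\le\min\left\{\kappa_+(2),\ \xi+\frac{\xi}{j-1}\right\}.$$
Put $\delta_+=\min\{v-Z_i,Z_l\}$ and $\delta_-=\min\{Z_i,v-Z_l\}$. Move to $Z+\delta_+d$ with probability $\delta_-/(\delta_++\delta_-)$, and to $Z-\delta_-d$ otherwise. The increment has conditional mean zero. Its conditional mean squared length is
$$b=2\delta_+\delta_-\le2Z_i(v-Z_i)\le v^2/2.$$

Each step lowers $j$, so the process ends. The final $Z$ has exactly $t$ non-zero components outside $\mathcal S$. Each initially active component ends in $\{0,v\}$ and has mean $vz_i$. Thus $\mathbb E\|Z-\Delta\|_2^2=V$. Martingale increments are orthogonal, so, with sums taken over the steps,
$$\mathbb E\sum b=V,\qquad\mathbb E\|Z\|_2^2=\|\Delta\|_2^2+V,\qquad\mathbb E\|Z\|_G^2=\|\Delta\|_G^2+\mathbb E\sum\tfrac b2\|d\|_G^2.$$
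The values of $j$ along a path are distinct. By the Cauchy–Schwarz inequality,
$$\sum\frac b{j-1}\le\Big(\frac{\pi^2}6\sum b^2\Big)^{1/2}\le v\Big(\sum b\Big)^{1/2},$$
and the mean of the right side is at most $v\sqrt V$. Taking expectations in $\kappa\|Z\|_2^2\le\|Z\|_G^2$ finishes the proof. ∎

Lemma 3, (13) and (15) give
$$\kappa sU^2\le2\alpha s\,r(U)+(\kappa_+(2)-\kappa)V,\qquad V\le tv^2,\qquad t\,r(v)\le\alpha s\,r(U).\tag{16}$$
To reach the exact order $m^*$, we need a version of (15) with $t+1$ terms.

**Lemma 4.** *There is $w\in[0,v/2]$ with $V\le2tvw$ and $v\le2\max\{w,\|\Delta\|_\infty\}$, such that every basis function $\varphi$ satisfies*
$$t\varphi(v/2)+\varphi(w)\le\sum_{i\notin\mathcal S}\varphi(|\Delta_i|).$$

**Proof.** We may assume $v>0$. Let $\mathcal T$ index the $t$ largest $z_i$, and put
$$D=\sum_{i\in\mathcal T}(1-z_i)=\sum_{i\notin\mathcal S\cup\mathcal T}z_i,\qquad D'=\min\{D,1/2\},\qquad w=D'v.$$
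Then $V\le v^2\min\{2D,t\}\le2tvw$. If $D\ge1/2$, then $v=2w$. Otherwise $z_i>1/2$ on $\mathcal T$, so $v\le2\|\Delta\|_\infty$.

Comparing partial sums shows that $z$ is majorized by $(\mathbf 1_{t-1},1-D',D',0,\dots,0)$. Karamata's majorization inequality for concave functions [7] gives
$$\sum_{i\notin\mathcal S}\varphi(vz_i)\ge(t-1)\varphi(v)+\varphi(v-w)+\varphi(w).$$
Since $|\Delta_i|\ge vz_i$ and $v-w\ge v/2$, the claim follows. ∎

### 7.2 Lemmas for the lower bounds

For $u\ge w>0$ and an integer $N\ge1$, let $p=s+N$ and
$$\theta^*=(u\mathbf 1_s,0),\qquad h=(-u\mathbf 1_s,w\mathbf 1_N),\qquad\Pi=hh^T/\|h\|_2^2.$$
By the Cauchy–Schwarz inequality, the minimum SE of $I-\Pi$ of order $m\in[s,p]$ is
$$(p-m)w^2/\|h\|_2^2.\tag{17}$$
By (3), $r(|u+x|)\ge(1-|x|/u)r(u)$ for every real $x$. Therefore
$$\mathcal R(\theta^*+d)\ge\Big(1-\frac{\|d\|_2}{\sqrt s\,u}\Big)s\,r(u).\tag{18}$$

**Lemma 5.** *If $Gh=0$, $e=0$ and $N\,r(w)\le(1-\delta)s\,r(u)$, then every global solution has $\|\hat\theta-\theta^*\|_2\ge\delta\sqrt s\,u$.*

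**Proof.** We have $\mathcal R(\hat\theta)\le\mathcal F(\theta^*+h)=N\,r(w)$. Apply (18). ∎

Noiseless instances are always null consistent. The exact thresholds need instances in which the noise is as harmful as null consistency allows.

**Lemma 6.** *Let $r$ have index $q\in[0,1)$, and fix $s$, $N$ and $c_0>0$. Consider a sequence of pairs $u\ge w\to\infty$ with $N\,r(w)/(s\,r(u))\to\varrho>0$. Let $G_0$ be symmetric matrices with $G_0h=0$ and $G_0\succeq c_0(I-\Pi)$. In each case below, there are instances with true parameter $\theta^*$ and $G=G_0+\ell\ell^T$, where $\ell\to0$, that are eventually $\eta$-null consistent and have the stated property.*

*(a) If $\varrho<\alpha_q$, then $\liminf\|\hat\theta-\theta^*\|_2/u>0$ for every choice of global solutions.*

*(b) If $q=0$, $u=2w$ and $N\le\alpha_0s$, then for every $D>0$ there is eventually a global solution with $\|\hat\theta-\theta^*\|_2>D$.*

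**Proof.** *Construction.* Put
$$A=(2-q)\eta^{1-q}-\varepsilon,\qquad B=(1-q)\eta^{2-q},\qquad R_0=\mathcal R(h),\qquad c(d)=\frac1{Nw}\sum_{i>s}d_i.$$
In case (a), $\varepsilon>0$ is a small constant. In case (b), $\varepsilon=0$. Note that $R_0=O(r(w))=o(w)$.

Define $\ell$ by $\ell^Td=\sqrt{2BR_0}\,c(d)$, so that $\ell\to0$. With $n=p+1$, take
$$X=\sqrt n\begin{pmatrix}G_0^{1/2}\\ \ell^T\end{pmatrix},\qquad e=\sqrt n\begin{pmatrix}0\\ \eta A\sqrt{R_0/(2B)}\end{pmatrix}.$$
Then $e^TXd/n=\eta AR_0\,c(d)$, and
$$\mathcal F(\theta^*+d)-\mathcal F(\theta^*)=\tfrac12\|d\|_{G_0}^2+R_0\big(Bc(d)^2-\eta Ac(d)\big)+\mathcal R(\theta^*+d)-s\,r(u).\tag{19}$$

We will use the implication
$$\|d\|_{G_0}^2=O(R_0)\quad\Longrightarrow\quad d_i/h_i-c(d)\to0\ \text{ for every }i.\tag{20}$$
To see it, write $d=c'h+d'$ with $d'\perp h$. Then $\|d'\|_2^2=O(R_0)=o(w)$, so $d_i/h_i-c'\to0$. The number $c(d)$ is an average of some of these ratios.

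*Null consistency.* Suppose that (4) fails along a subsequence. Then there are vectors $d$ with
$$\tfrac12\|d\|_{G_0}^2+\mathcal R(d)<R_0\big(Ac(d)-Bc(d)^2\big).\tag{21}$$
This forces $0<c(d)<A/B$ and $\|d\|_{G_0}^2=O(R_0)$. By (20), along a further subsequence, $c(d)$ and all the ratios $d_i/h_i$ converge to one number $c\ge0$.

Suppose $c=0$, and fix $\delta>0$. Eventually $|d_i|\le\delta w$ for $i>s$, so (3) gives $\mathcal R(d)\ge Nc(d)\,r(\delta w)/\delta$. Divide (21) by $R_0c(d)$ and take limits. This gives $\delta^{q-1}\varrho/(1+\varrho)\le A$, which is false for small $\delta$.

Suppose $c>0$. Then $\mathcal R(d)/R_0\to c^q$, and (21) gives $c^{q-1}+Bc\le A$. The strictly convex function $x^{q-1}+Bx$ has minimum $A+\varepsilon$, attained at $x=1/\eta$. This is a contradiction in case (a). In case (b), it forces $c=1/\eta>1$. Then eventually $|d_i|\ge|h_i|$ for all $i$, so $\mathcal R(d)\ge R_0$. This contradicts (21), because $Ax-Bx^2=1-(1-\eta x)^2\le1$.

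*Error in case (a).* Since $c(h)=1$, (19) gives
$$\frac{\mathcal F(\theta^*+h)-\mathcal F(\theta^*)}{R_0}\to-\eta^{2-q}+\eta\varepsilon+\frac{\varrho-1}{\varrho+1}.$$
As $\varrho<\alpha_q$, we can fix $\varepsilon$ so that this limit is negative and $A>0$.

Suppose that $d=\hat\theta-\theta^*$ has $\|d\|_2/u\to0$ along a subsequence. From (19) and $\mathcal F(\hat\theta)\le\mathcal F(\theta^*)$, we get $\|d\|_{G_0}^2=O(R_0)$. By (20), $c(d)=d_1/h_1+o(1)\to0$. Now (18) and (19) give $\liminf(\mathcal F(\hat\theta)-\mathcal F(\theta^*))/R_0\ge0$. This contradicts $\mathcal F(\hat\theta)\le\mathcal F(\theta^*+h)$.

*Error in case (b).* Let $w\ge D$ and $\|d\|_2\le D$. Then
$$\mathcal R(\theta^*+d)\ge s\,r(w)+\frac{r(D)}D\|d_{\bar{\mathcal S}}\|_1,\qquad\eta AR_0\,c(d)\le\frac{2\eta^2R_0}{Nw}\|d_{\bar{\mathcal S}}\|_1.$$
Since $R_0/w\to0$, the difference (19) is eventually at least $s\,r(w)-s\,r(u)$ on the whole ball $\|d\|_2\le D$. At $d=h$, it equals
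$$-\eta^2R_0+N\,r(w)-s\,r(u)\le\big(N-\eta^2(s+N)\big)r(w)-s\,r(u)\le s\,r(w)-s\,r(u),$$
where the last step is $N\le\alpha_0s$. So if a global solution lies within distance $D$ of $\theta^*$, then $\theta^*+h$ is a global solution too. Its error is $\|h\|_2>D$. ∎

### 7.3 Proof of Theorems 1 and 5

Take $\kappa=\kappa_-(s+t)$, and suppose $U>u_0$. The last inequality of (16) gives $v\le r^{-1}(\alpha s\,r(U)/t)$. Hence $V\le sU^2/H(U)^2\le sU^2/H^2$. The first inequality of (16) becomes $\kappa_0U^2\le2\alpha r(U)$, and (6) proves Theorem 1.

For Theorem 5, let $\Delta=\tilde\theta-\theta^*$. The right side of (12) gains the term $\mu$. Thus (13) and (16) hold with $\bar r(U)$ in place of $r(U)$. Since $\bar r(u)/u^2$ is strictly decreasing, the same argument applies. ∎

### 7.4 Proof of Theorem 2

*Upper bound.* By (16), $\kappa U^2\le2\alpha r(U)+2\xi\tau v^2$. There are two cases.

Case 1: $\kappa U^2\le4\alpha r(U)$. Then $U\le4\alpha\,\omega(\kappa)$ by (6).

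Case 2: $\kappa U^2\le4\xi\tau v^2$. With $\tau'=\tau/(4\alpha^2)$, this reads $U\sqrt{\kappa/(\xi\tau')}\le4\alpha v$. By (3) and (16),
$$\tau'\,r\Big(U\sqrt{\kappa/(\xi\tau')}\Big)\le4\alpha\tau'\,r(v)=\frac\tau\alpha\,r(v)\le r(U).$$
Hence $U\le\Omega(\tau',\kappa)$.

*First lower bound.* Take $G=\kappa I_s$, $e=0$ and $\theta^*=u\mathbf 1_s$ with $u=\omega(\kappa)$. For $x\ne0$, (3) gives
$$\tfrac\kappa2(x-u)^2+r(|x|)\ge\tfrac\kappa2(x-u)^2+\kappa u\min\{|x|,u\}>\tfrac\kappa2u^2.$$
So $\hat\theta=0$, and the error is $\sqrt s\,\omega(\kappa)$.

*Second lower bound.* Let $u$ satisfy $32\tau\,r(x)\le r(u)$, where $x=u\sqrt{\kappa/(32\xi\tau)}$. Take $w=8x\le u$, $N=2t$, $G=\xi(I-\Pi)$ and $e=0$. Since $tw^2=2\kappa su^2/\xi$, (17) gives
$$\kappa_-(s+t)=\frac{2\kappa}{1+4\kappa/\xi}\ge\kappa.$$
Also $N\,r(w)\le16t\,r(x)\le s\,r(u)/2$. By Lemma 5, the error is at least $\sqrt s\,u/2$. Take the supremum over $u$ and combine it with the first lower bound. ∎

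### 7.5 Proof of Theorem 3

Note that $m^*=s+\lfloor\alpha_0s\rfloor\ge2s$.

*Part 1.* Put $t=m-s$. Then $t+1>\alpha_0s$, so we can fix $\alpha'\in(\alpha_0,(t+1)/s)$. Suppose that $U\to\infty$ along a sequence of admissible instances. By (16) and Lemma 4,
$$\kappa sU^2\le2\alpha s\,r(U)+8\xi t\,w\max\{w,\sqrt s\,U\}.$$
Since $r(U)=O(U)$, there is $c>0$ such that eventually $w\ge cU$. Lemmas 2 and 4 then give $(t+1)\,r(cU)\le\alpha's\,r(U)$ for large $U$. Slow variation yields $t+1\le\alpha's$, a contradiction.

*Part 2.* Apply Lemma 6(b) with $N=\lfloor\alpha_0s\rfloor$, $u=2w$ and $G_0=\frac\xi2(I-\Pi)$. Here $p=m^*$. Eventually $\kappa_+(p)\le\xi/2+\|\ell\|_2^2\le\xi$, which also bounds the diagonal of $G$. By (17),
$$\kappa_-(m^*-1)\ge\frac{\xi}{2(4s+N)}\ge\frac\xi{5m^*}.$$

*Part 3.* A monotone function with $r(2w)/r(w)\to1$ is slowly varying. Hence $\limsup_{w\to\infty}r(2w)/r(w)>1$. For every large $s$, there are then $\delta>0$ and arbitrarily large $w$ with $(s+1)r(w)\le(1-\delta)s\,r(2w)$.

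Take $u=2w$, $N=s+1$, $G=\xi(I-\Pi)$ and $e=0$. By (17), $\kappa_-(2s)=\xi/(5s+1)$. By Lemma 5, the error is at least $2\delta\sqrt s\,w$, which is unbounded. ∎

### 7.6 Proof of Theorem 4

Let $t=\lceil\tau s\rceil$.

*Part 1.* If the claim fails, there are admissible instances with $s\to\infty$ and $U\to\infty$. By (16), $v/U$ is eventually bounded away from zero, so $v\to\infty$. Put $a=t^{-1}\sum z_i^2\in(0,1]$. Then
$$V=t(1-a)v^2,\qquad\|\Delta\|_2^2+V\ge sU_{\mathcal S}^2+tv^2.$$
By (13), $\|\Delta\|_G^2=o(\|\Delta\|_2^2)$. The second bound of Lemma 3 therefore gives
$$(\kappa-o(1))\,(sU_{\mathcal S}^2+tv^2)\le\xi tv^2\,(1-a+t^{-1/2}).$$
Thus $U_{\mathcal S}/v$ is bounded. Along a subsequence, $U_{\mathcal S}/v\to\rho$ and $a\to a_*$, with
$$\kappa(1+\rho^2/\tau)\le\xi(1-a_*).\tag{22}$$
In particular, $a_*<1$.

Fix $\alpha'>\alpha_q$ and $\delta>0$, and let $\underline r$ be as in Lemma 2. Uniformly in $z\in[0,1]$,
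$$\underline r(vz)\ge\frac z{z+\delta}\,\underline r(v(z+\delta))=(1+o(1))\,r(v)\,z(z+\delta)^{q-1}.$$
Jensen's inequality with weights $z_i/t$ gives $\sum z_i(z_i+\delta)^{q-1}\ge t(a+\delta)^{q-1}$. Dividing (14) by $s\,r(v)$ and taking limits, we obtain
$$\tau(a_*+\delta)^{q-1}\le\alpha'\rho^q.$$
Let $\delta\downarrow0$ and $\alpha'\downarrow\alpha_q$. It follows that $a_*>0$ and $\rho^2\ge(\tau/\alpha_q)^{2/q}a_*^{2-2/q}$. Now (22) gives $\xi/\kappa\ge\Gamma_q(\tau)$, a contradiction.

*Part 2.* By (11), we can choose $a\in(0,1)$ and $\rho$ with
$$\tau a^{q-1}<\alpha_q\rho^q,\qquad\frac\kappa\xi<\frac{1-a}{1+\rho^2/\tau}.\tag{23}$$
Since $\tau\ge\alpha_q$, we have $\rho>1$. Put $N=\lceil t/a\rceil$ and $a'=t/N$, and define
$$h_0=(-\rho\mathbf 1_s,a'\mathbf 1_N),\quad f=(-\rho\mathbf 1_s,\mathbf 1_N),\quad K=f^Th_0=s\rho^2+t,\quad\beta=\frac{\|h_0\|_2^2}K<1,\quad g=h_0-\beta f.$$
Then $g\perp h_0$ and $\|g\|_\infty\le\rho$.

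For an $(s+t)$-sparse unit vector $d$, we have $(f^Td)^2\le K$, because $\rho>1$. Hence
$$(h_0^Td)^2\le(1+s^{-1/2})\beta^2K+(1+\sqrt s)(g^Td)^2.$$
Consider
$$M=I-\frac{h_0h_0^T}{\|h_0\|_2^2}+(1+\sqrt s)\frac{gg^T}{\|h_0\|_2^2}.$$
It satisfies $Mh_0=0$. Its diagonal is at most $1+2/\sqrt s$, since $\|h_0\|_2^2\ge s\rho^2$. Its minimum SE of order $s+t$ is at least $1-(1+s^{-1/2})\beta$, which tends to $(1-a)/(1+\rho^2/\tau)$ as $s\to\infty$.

Put $G_0=\xi M/(1+3/\sqrt s)$. For every large $s$, the diagonal of $G_0$ is below $\xi$. By (23), its minimum SE of order $s+t$ exceeds $\kappa$, and $N(a')^q/(s\rho^q)<\alpha_q$. Fix such an $s$, and apply Lemma 6(a) with $h=jh_0$ and $j\to\infty$. The resulting instances are eventually admissible, and their errors are unbounded. ∎

### 7.7 Proof of Corollary 1

By scaling, take $\lambda=1$. The lower bounds in parts 1–3 follow from $\mathcal E\ge\sqrt s\,\omega(\kappa)$. For bounded $r$, we use $\kappa\,\omega(\kappa)^2=r(\omega(\kappa))\ge r(\omega(\xi))$.

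*Part 1.* Let $r_\infty=\sup r$, and fix $\alpha'\in(\alpha_0,\tau)$. By (14) and (15), $\underline r(v)\le\alpha'r_\infty/\tau<r_\infty$. Hence $v$ is at most a constant $L$. Then (16) gives $\kappa U^2\le2\alpha r_\infty+2\xi(\tau+1)L^2$.

*Part 2.* The second alternative in (10) reads $\tau\le(\xi/\kappa)^{q/(2-q)}$. When it fails, $\Omega(\tau,\kappa)=\omega(\kappa)$. Apply Theorem 2.

*Part 3.* Put $\Lambda=\log(2\xi/\kappa)$, $\tau_1=C_1\Lambda$ and $K=\sqrt{\xi\tau_1/\kappa}$. For a large constant $C_1$, we have $K\ge1$ and $(\tau_1-1)r(1)>\log K$. Thus, for $x\ge1$,
$$r(Kx)\le r(x)+\log K<\tau_1r(x).$$
It follows that $\Omega(\tau_1,\kappa)\le\max\{\omega(\kappa),K\}=O(\sqrt{\Lambda/\kappa})$. By (3), $\Omega$ is non-increasing in $\tau$. Theorem 2 gives the claim with $C=4\alpha^2C_1$.

*Part 4.* Put $t=m-s$ and $\nu_0=\alpha_0s/(t+1)<1$. The claimed limit equals $1/(2-2\nu_0)$. In this part, $C$ denotes constants that do not depend on $\kappa$ or on the instance.

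For the upper bound, fix $\nu\in(\nu_0,1)$ and use Lemma 2 with $\alpha'=\nu(t+1)/s$. We may assume $U\ge x_1$. Then $r(U)\le\log U+C$, and $\underline r(x)\ge\log x-C$ for all $x>0$. If $V>0$, Lemmas 2 and 4 give
$$\frac{t+1}2\log\frac{vw}2\le t\log\frac v2+\log w\le\nu(t+1)\log U+C,$$
where the first step uses $w\le v/2$. Thus $V\le CU^{2\nu}$. By (16), $\kappa U^2\le CU^{2\nu}$, so $U\le C\kappa^{-1/(2-2\nu)}$.

For the lower bound, fix $\nu\in(0,\nu_0)$ and any sequence $\kappa\to0$. Define $u$ by $\kappa=\xi u^{2\nu-2}/(2m+2)$. Take $w=u^\nu$, $N=t+1$ and $G_0=\frac\xi2(I-\Pi)$. By (17), the minimum SE of $G_0$ of order $m$ is at least $\kappa$. Moreover, $N\,r(w)/(s\,r(u))\to\nu(t+1)/s<\alpha_0$. Lemma 6(a) gives $\liminf\mathcal E(s,m,\kappa)/u>0$.

Letting $\nu\to\nu_0$ in both bounds completes the proof. ∎

### 7.8 Proof of Corollary 2

Take $\eta=1/2$, so that $\alpha_0=5/3<2$. The level $\lambda^*$ is a constant multiple of $\lambda$. By Corollary 1(1) with $\tau=2$, it suffices to prove null consistency. We reduce it to the $\ell_0$ case, following the idea in [17, 18].

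Let $L=\lambda^*/\xi$. The definition of $\lambda^*$ gives $r(x)\ge\xi Lx-\xi x^2/2$. By monotonicity, $r(x)\ge\xi L^2/2$ for $x\ge L$. Given $d$, round each component with $0<|d_i|<L$ to $0$ or $L\operatorname{sign}(d_i)$, independently and without bias. Call the result $Z$. For every $i$,
$$\tfrac\xi2\operatorname{Var}(Z_i)+\tfrac{\xi L^2}2\,\mathbb P(Z_i\ne0)\le r(|d_i|).$$
Therefore
$$\frac{\|Xd-e/\eta\|_2^2}{2n}+\mathcal R(d)\ge\mathbb E\left[\frac{\|XZ-e/\eta\|_2^2}{2n}+\frac{\xi L^2}2\|Z\|_0\right].\tag{24}$$

Let $P_{\mathcal A}$ be the orthogonal projection onto the span of the columns indexed by $\mathcal A$. The bracket in (24) is at least $\|e/\eta\|_2^2/(2n)$ provided that, for all $\mathcal A$,
$$\|P_{\mathcal A}e\|_2^2\le\eta^2n\xi L^2|\mathcal A|=\sigma^2|\mathcal A|\big(1+\sqrt{2\log(2p/\delta)}\big)^2.$$
By Gaussian concentration [9], this fails for a given set of size $j$ with probability at most $(\delta/(2p))^j$. The union bound gives a total failure probability of at most $\sum_{j\ge1}(\delta/2)^j\le\delta$. ∎

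## References

[1] T. T. Cai and A. Zhang. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. *IEEE Trans. Inf. Theory* 60, 2014.

[2] M. Carlsson, D. Gerosa and C. Olsson. An unbiased approach to compressed sensing. arXiv:1806.05283, 2018.

[3] M. E. Davies and R. Gribonval. Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$. *IEEE Trans. Inf. Theory* 55, 2009.

[4] J.-C. Deville and Y. Tillé. Unequal probability sampling without replacement through a splitting method. *Biometrika* 85, 1998.

[5] L. Feng and C.-H. Zhang. Sorted concave penalized regression. *Ann. Statist.* 47, 2019.

[6] S. Foucart and M.-J. Lai. Sparsest solutions of underdetermined linear systems via $\ell_q$-minimization for $0<q\le1$. *Appl. Comput. Harmon. Anal.* 26, 2009.

[7] G. H. Hardy, J. E. Littlewood and G. Pólya. *Inequalities*, 2nd ed. Cambridge University Press, 1952.

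[8] Y. Hu, C. Li, K. Meng, J. Qin and X. Yang. Group sparse optimization via $\ell_{p,q}$ regularization. *J. Mach. Learn. Res.* 18, 2017.

[9] M. Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

[10] G. Lecué and S. Mendelson. Sparse recovery under weak moment assumptions. *J. Eur. Math. Soc.* 19, 2017.

[11] Z. Li, W. Chen, H. Ge and D. Yang. A novel two-parameter penalty: relaxation degree analysis and sparse signal recovery. arXiv:2603.09722, 2026.

[12] P.-L. Loh and M. J. Wainwright. Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. *J. Mach. Learn. Res.* 16, 2015.

[13] R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields* 166, 2016.

[14] Z. Pan and C. Zhang. Relaxed sparse eigenvalue conditions for sparse estimation via non-convex regularized regression. arXiv:1306.3343, 2013.

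[15] G. Raskutti, M. J. Wainwright and B. Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inf. Theory* 57, 2011.

[16] M. Rudelson and S. Zhou. Reconstruction from anisotropic random measurements. *IEEE Trans. Inf. Theory* 59, 2013.

[17] Y. She. On the finite-sample analysis of $\Theta$-estimators. *Electron. J. Stat.* 10, 2016.

[18] E. Soubies, L. Blanc-Féraud and G. Aubert. A continuous exact $\ell_0$ penalty (CEL0) for least squares regularized problem. *SIAM J. Imaging Sci.* 8, 2015.

[19] Q. Sun. Recovery of sparsest signals via $\ell^q$-minimization. *Appl. Comput. Harmon. Anal.* 32, 2012.

[20] J. Woodworth and R. Chartrand. Compressed sensing recovery via nonconvex shrinkage penalties. *Inverse Problems* 32, 2016.

[21] C.-H. Zhang and T. Zhang. A general theory of concave regularization for high-dimensional sparse estimation problems. *Statist. Sci.* 27, 2012.

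[22] R. Zhang and S. Li. Optimal RIP bounds for sparse signals recovery via $\ell_p$ minimization. *Appl. Comput. Harmon. Anal.* 47, 2019.

[23] R. Y. Zhang. Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO. arXiv:2608.29018, 2026.
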